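# Random Access Broadcast from Two Sources: The Gap Between Stability and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two buffered sources with Bernoulli arrivals broadcast to $M$ destinations by random access with retransmissions, over a multipacket reception channel on which interference never helps. Shrader and Ephremides stated that the stability and throughput regions coincide when $M=2$. An explicit example in their model shows that this can fail. It is then proved that, for every $M$, the stability region lies between the throughput region and $4/3$ times that region. The factor $4/3$ is best possible when $M$ is unrestricted and receptions may be correlated across destinations. For independent receptions, the channels on which the regions coincide are determined exactly in two families: two indistinguishable destinations, and any number of destinations when interference is the only cause of loss. Finally, with the rate of one source held fixed, the stable throughput of the other can exceed its saturated throughput by an arbitrarily large factor as $M$ grows.

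## I. Introduction

The stability of buffered random access has been studied since the work of Tsybakov and Mikhailov [3]. Rao and Ephremides [4] treated two queues by means of dominant systems, and Szpankowski [5] gave recursive conditions for more. A recurring question is whether the stability region equals the throughput region of permanently backlogged sources. For arbitrarily many sources, equality was proved for a particular correlated arrival process in [6], conditionally on a monotonicity conjecture in [7], and asymptotically in the number of sources in [8].

The stability region for two sources and one destination with multipacket reception (MPR) was found in [9]. Shrader and Ephremides [1] introduced the broadcast problem, in which a packet is retransmitted until every destination has it. Their main theorem [1, Thm. 2] asserts that the two regions coincide for two sources, two destinations and MPR. It is used again in [2, Thm. 4].

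Broadcast service has memory, because a failed attempt may still reach some of the destinations. The service rate therefore depends on the timing of interference as well as on its frequency. We show that this invalidates [1, Thm. 2], and we replace it by results for two sources and arbitrary $M$. Assuming that interference never helps, we prove the following.

- The stability region is contained in $4/3$ times the throughput region. No smaller factor holds for all $M$ and all reception laws (Theorem 3).
- There are explicit sufficient conditions for equality and for strict inclusion (Theorem 4). They give a complete classification in two families of independent channels (Theorem 5). Strict inclusion holds for Channel II of [1, Table I].
- When one arrival rate is held fixed, no constant independent of $M$ bounds the gain in the other, even for independent channels (Theorem 6).

We do not settle the conjecture of equality for more than two sources on the collision channel.

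## II. Model and formulation

There are two sources and a set $D=\{1,\dots,M\}$ of destinations. In each slot the following are drawn, independently of each other and of all other slots:

- arrival indicators $A_1,A_2$, with means $\lambda_1,\lambda_2$;
- access indicators $\xi_1,\xi_2$, with means $p_1,p_2$;
- a quadruple $(R_1^0,R_1^1,R_2^0,R_2^1)$ of subsets of $D$.

Source $n$ makes an attempt if $\xi_n=1$ and its queue is nonempty. If the other source is silent, the attempt is *clear* and reaches the destinations in $R_n^0$. Otherwise it is *interfered* and reaches those in $R_n^1$. We assume throughout that
$$
R_n^1\subseteq R_n^0,\qquad \Pr\{m\in R_n^0\}>0\quad (m\in D). \tag{1}
$$

The channel is *independent* if receptions are independent over source–destination pairs. It is then described by $q_{n|n}^{(m)}=\Pr\{m\in R_n^0\}$ and $q_{n|1,2}^{(m)}=\Pr\{m\in R_n^1\}$. For $M=2$ this is the model of [1], [2].

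Source $n$ has queue length $Q_n$ and *receiver state* $r_n\subsetneq D$, the set of destinations that hold its first packet. When all destinations have the packet, it departs and $r_n$ is reset to $\emptyset$. Arrivals join the queue at the end of the slot.

### A. Queueing stability

The system is *stable* if, from every initial state, the distributions of $(Q_1(t),Q_2(t))$, $t\ge0$, are tight. For an irreducible chain this is positive recurrence. The *stability region* $\Lambda_S$ is the closure of the set of $\lambda=(\lambda_1,\lambda_2)$ for which some $p=(p_1,p_2)$ gives stability.

### B. Dominant systems

The set *offered* to a source in a slot is the set that its attempt would reach, or $\emptyset$ if $\xi_n=0$. Write $(Q,r)\preceq(Q',r')$ if $Q<Q'$, or if $Q=Q'$ and $r\supseteq r'$.

**Lemma 1.** *Let $(Q,r)\preceq(Q',r')$. If the two states are offered sets $X\supseteq X'$ and receive arrivals $A\le A'$, respectively, then the new states are ordered in the same way.*

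By (1) and induction over slots, raising the arrival rates can only lengthen both queues. The same holds if an empty source sends dummy packets, as in the dominant systems of [3], [4].

### C. Throughput region

Suppose that each attempt of source $n$ is interfered independently with probability $y$. Let $1/f_n(y)$ be the expected number of attempts needed to complete a packet. Inclusion–exclusion gives
$$
\frac1{f_n(y)}=\sum_{\emptyset\ne J\subseteq D}\frac{(-1)^{|J|+1}}{(1-y)\Pr\{R_n^0\cap J\ne\emptyset\}+y\Pr\{R_n^1\cap J\ne\emptyset\}} \tag{2}
$$
whenever the denominators are positive. A denominator can vanish only at $y=1$, and only if some destination is never reached under interference. In that case $f_n(y)\le1-y$ for all $y$. Thus $f_n$ is continuous on $[0,1]$ and positive on $[0,1)$. By (1) it is nonincreasing.

The backlogged service rates are $\mu_{1b}=p_1f_1(p_2)$ and $\mu_{2b}=p_2f_2(p_1)$. The *throughput region* is the compact set
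$$
\Lambda_T=\{\lambda\ge0:\ \lambda_1\le\mu_{1b},\ \lambda_2\le\mu_{2b}\text{ for some }p\in[0,1]^2\}.
$$

## III. A network of $N=2$ sources and $M=2$ destinations

### A. The channel model and service rates

In the *saturated system*, source 1 has an unlimited supply of packets and source 2 operates normally. For $\lambda_2<\mu_{2b}$, let $\gamma_1=\gamma_1(p,\lambda_2)$ be the long-run rate at which source 1 completes packets. Define $\gamma_2$ symmetrically. These rates exist for every $M$; see Appendix B.

We compute $\gamma_1$ for the independent channel
$$
q_{1|1}^{(m)}=q_{2|2}^{(m)}=1,\qquad q_{1|1,2}^{(m)}=\tfrac12,\qquad q_{2|1,2}^{(m)}=0\qquad(m=1,2). \tag{3}
$$
Formula (2) gives
$$
f_1(y)=1-\tfrac34y+\tfrac18y^2,\qquad f_2(y)=1-y,
$$
in agreement with the backlogged rates in [1].

A clear attempt of source 1 always completes a packet. After an interfered attempt, $r_1$ is a singleton with probability $1/2$ and is empty otherwise, whatever its previous value. An interfered attempt therefore completes a packet with probability $1/4$ if the preceding attempt was clear, and with probability $3/8$ if it was interfered.

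Take $p_2=1$. Flow balance at source 2 shows that a fraction $x=\lambda_2/(1-p_1)$ of the attempts of source 1 are interfered. At a clear attempt, queue 2 is empty. Until source 1 attempts again, source 2 delivers each new packet at once. The next attempt is thus interfered exactly when a packet arrived at source 2 in the slot just before it, which has probability $\lambda_2$. Hence
$$
\gamma_1=p_1\left[1-x+\tfrac38x-\tfrac18(1-x)\lambda_2\right]. \tag{4}
$$

### B. Stability and throughput regions

The stability condition for fixed $p$ is an instance of the induced-chain criteria of [5], [10]. We prove it directly, because our chain need not be irreducible.

**Theorem 1.** *Fix $M\ge1$ and $p$.*

*(a) The system is stable if $\lambda_2<\mu_{2b}$ and $\lambda_1<\gamma_1$.*

*(b) It is unstable if $\lambda_2<\mu_{2b}$ and $\lambda_1>\gamma_1$, or if $\lambda_1>\mu_{1b}$ and $\lambda_2>\mu_{2b}$.*

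*The same statements hold with the sources exchanged.*

In [1, Thm. 1], the place of $\gamma_1$ is taken by a weighted average of $p_1f_1(p_2)$ and $p_1f_1(0)$. That average treats the receiver state as if it reached equilibrium as soon as queue 2 filled or emptied.

**Theorem 2.** *For the channel (3) and $\lambda_2=5/31$, the largest $\lambda_1$ with $\lambda\in\Lambda_T$ is $441/992$. With $p=(21/31,1)$, the system is stable for every $\lambda_1<441/961$. In particular, $\Lambda_S\ne\Lambda_T$.*

The proof of [1, Thm. 2] matches two boundary expressions after substituting $p_1=\lambda_1/f_1(p_2)$. This substitution covers only the corner $(\mu_{1b},\mu_{2b})$ of the boundary for fixed $p$.

### C. Numerical results

For the channel (3) and $\lambda_2=5/31$, the thresholds on $\lambda_1$ are as follows.

| Quantity | Exact value | Decimal |
|---|---|---|
| Saturated throughput, optimized over $p$ | $441/992$ | 0.4446 |
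| Stability threshold at $p=(21/31,1)$ | $441/961$ | 0.4589 |
| Threshold given by [1, Thm. 1] at the same $p$ | $231/496$ | 0.4657 |

The rate $\lambda_1=0.45$ is stable although it lies outside the throughput region. The rate $\lambda_1=0.46$ satisfies the condition of [1, Thm. 1] but is unstable at this $p$.

## IV. A network of $N=2$ sources and $M$ destinations

### A. The channel model and service rates

We now allow any channel satisfying (1). The definitions below are given for source 1 and apply symmetrically to source 2.

Fix $y\in[0,1)$. Let $\tau_y(r)$ be the expected number of further attempts needed from receiver state $r$, when attempts are interfered independently with probability $y$. Thus $\tau_y(\emptyset)=1/f_1(y)$, and we set $\tau_y(D)=0$. Define the *progress* of an attempt of type $z\in\{0,1\}$ by
$$
g_y^z(r)=\tau_y(r)-E\,\tau_y(r\cup R_1^z).
$$
The function $\tau_y$ is nonincreasing in $r$. This fact, (1), and conditioning on the first attempt give
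$$
0\le g_y^1\le g_y^0,\qquad (1-y)g_y^0+y\,g_y^1=1. \tag{5}
$$

The next lemma is a form of the relative-value identity of average-reward Markov decision theory [13]. It is useful here because $y$ may differ from the actual frequency of interference. Call a receiver state *reachable* if some sequence of clear and interfered attempts leads to it from $\emptyset$ with positive probability.

**Lemma 2.** *Let $\lambda_2<\mu_{2b}$, and let $Z$ indicate that source 2 attempts in a slot. The saturated system has a stationary distribution under which $r_1$ is reachable,*
$$
x:=\Pr\{Z=1\}=\frac{\lambda_2}{f_2(p_1)}<1, \tag{6}
$$
*and, for every $y\in[0,1)$,*
$$
\gamma_1=p_1f_1(y)\,E\big[g_y^Z(r_1)\big]. \tag{7}
$$
*If instead $Z$ is i.i.d. with mean $x$, then (7) holds with $p_1f_1(x)$ in place of $\gamma_1$.*

Write $g=g_0^1$. By (5), $g_0^0=1$ and $0\le g\le1$. We call source 1

- *affine* if $g$ is constant on reachable states;
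- *perfect* if $R_1^1=D$ almost surely.

A perfect source is affine.

Let $P_z$ be the transition matrix of the receiver state under an attempt of type $z$, including the reset on completion. Under $P_0$ every state leads to $\emptyset$, so $P_0$ has a unique stationary distribution $\pi$. Set
$$
a_k=\pi P_1^k g,\qquad k\ge0 .
$$
This is the mean progress of the $(k+1)$st attempt in a burst of interference that follows a long clear period.

### B. Stability and throughput regions

Our main result is the following.

**Theorem 3.** *For two sources, every $M$, and every channel satisfying (1),*
$$
\Lambda_T\subseteq\Lambda_S\subseteq\tfrac43\Lambda_T .
$$
*For each $c<4/3$ there are an $M$ and such a channel, with receptions correlated across destinations, for which $\Lambda_S\not\subseteq c\Lambda_T$. For each $c<21/19$ there is an independent channel with this property.*

We next ask when the first inclusion is an equality.

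**Theorem 4.** *(a) If both sources are affine, or if one source is perfect, then $\Lambda_S=\Lambda_T$.*

*(b) Suppose that the reception sets of source 1 are independent of those of source 2, that source 2 is not perfect, and that source 1 satisfies*
$$
\inf_{k\ge1}a_k>a_0. \tag{8}
$$
*Then for every sufficiently small $\lambda_2>0$ there is a $\lambda_1$ with $\lambda\in\Lambda_S\setminus\Lambda_T$.*

On an independent channel, we say that source $n$ is of

- *type A* if $M=2$ and its reception probabilities do not depend on the destination;
- *type B* if $q_{n|n}^{(m)}=1$ for all $m$, with $M$ arbitrary.

**Theorem 5.** *Consider an independent channel satisfying (1) on which each source is of type A or B. Then $\Lambda_S=\Lambda_T$ if and only if both sources are affine or one source is perfect. Moreover:*

- *a source of type A is affine if and only if $q_{n|1,2}\in\{0,q_{n|n}\}$;*
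- *a source of type B is affine if and only if some $q_{n|1,2}^{(m)}$ is zero or at most one of them is less than 1.*

Thus equality fails for almost every independent channel with two indistinguishable destinations.

Theorem 3 scales both rates together. If one rate is held fixed, no uniform bound exists.

**Theorem 6.** *For every $K>0$ there are an $M$, an independent channel with indistinguishable destinations, and a rate $\lambda_1$ such that*
$$
\max\{\lambda_2:\lambda\in\Lambda_S\}>K\max\{\lambda_2:\lambda\in\Lambda_T\}>0 .
$$

### C. Numerical results

Theorem 4(b) also applies to distinguishable destinations. In Channel II of [1, Table I], source 1 has reception probabilities $(0.8,0.6)$ when clear and $(0.5,0.4)$ when interfered, and source 2 is not perfect. Direct calculation gives
$$
g(\emptyset)=\tfrac{293}{552},\qquad g(\{1\})=\tfrac23,\qquad g(\{2\})=\tfrac58,
$$
so $g$ is smallest at $\emptyset$.

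Let $w_m$ be the probability of state $\{m\}$. Under $\pi$ we have $(w_1,w_2)=(32/101,\,9/101)$. An interfered attempt acts by
$$
(w_1,w_2)\mapsto(0.3+0.3w_1-0.3w_2,\ \ 0.2-0.2w_1+0.3w_2).
$$
This map sends the initial point into the box $[0.33,0.39]\times[0.15,0.20]$, and it sends the box into itself. Throughout the box, both coordinates exceed their initial values by at least $0.01$. Hence (8) holds, and the two regions differ for this channel.

## V. Conclusions

With broadcast retransmissions, a source can gain from facing bursty rather than independent interference. For two sources, this gain enlarges the throughput region by a factor of at most $4/3$, whatever the number of destinations. The bound is sharp over all channels satisfying (1). For independent channels we know only that the best factor lies between $21/19$ and $4/3$. Outside types A and B, we have sufficient conditions for equality and for strict inclusion, but no complete classification.

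## VI. Appendix

### A. Proof of Lemma 1

If $Q=Q'=0$, nothing is served. If $Q=Q'>0$, then $r\cup X\supseteq r'\cup X'$. Either neither packet completes and the inclusion persists, or both complete and both states are reset, or only the first completes and its queue becomes strictly shorter.

If $Q<Q'$, the strict inequality persists unless the second packet completes. In that case the second state has length at least $Q$ and receiver state $\emptyset$, so the order still holds. Adding $A\le A'$ preserves the order. ∎

### B. Proof of Theorem 1

Let $\lambda_2<\mu_{2b}$. In the saturated system, queue 2 has Bernoulli arrivals and i.i.d. service times of mean $1/\mu_{2b}$. Its load is below 1, so it empties almost surely from every state and has finite mean return time to the empty state. It therefore has a stationary ergodic version, defined jointly with the slot variables for all $t\in\mathbb Z$. Any other copy driven by the same variables merges with this version in finite time. Indeed, by Lemma 1 both lie below a third copy, which eventually empties.

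Let $N(s,t)$ count the packets that a saturated source 1 completes in slots $s,\dots,t-1$, starting with $r_1=\emptyset$ and facing the stationary queue 2. Apply Lemma 1 to
$$
(Q-1,\emptyset)\preceq(Q,r)\preceq(Q,\emptyset)
$$
with $Q$ large. It shows that from any other initial receiver state the count is $N(s,t)$ or $N(s,t)+1$. Hence
$$
N(s,v)\ge N(s,t)+N(t,v),\qquad N(s,t)\le N(s+1,t)+1 .
$$
The array $N$ is stationary, ergodic and superadditive, with $0\le N(s,t)\le t-s$. By Kingman's theorem [12], $N(0,t)/t$ and $N(-t,0)/t$ converge almost surely to the constant
$$
\gamma_1=\sup_{t\ge1}\frac{E\,N(0,t)}t. \tag{9}
$$
Let $A(s,t)$ count the arrivals to source 1 in slots $s,\dots,t-1$.

(a) We follow Loynes [11]. By Lemma 1 it suffices to treat the system in which source 1 sends dummy packets when empty. There, queue 2 merges with its stationary version at a finite time $\sigma$.

For $t\ge\sigma$, let $s$ be the last time in $[\sigma,t]$ at which $Q_1=0$, with $s=\sigma$ if there is none. Source 1 is busy after slot $s$, so it completes at least $N(s,t)-1$ packets between $s$ and $t$. Therefore
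$$
Q_1(t)\le Q_1(\sigma)+1+\sup_{s\le t}\,[A(s,t)-N(s,t)] .
$$
The distribution of the supremum does not depend on $t$, and the supremum is finite when $\lambda_1<\gamma_1$. Both queues are therefore tight.

(b) If $\lambda_1>\gamma_1$, then $A(0,t)-N(0,t)\to\infty$ almost surely. For large $L$, the event that $L+A(0,t)-N(0,t)\ge1$ for all $t\ge0$ has positive probability. Start source 1 in state $(L,\emptyset)$ and source 2 in its stationary state. On this event the original system agrees with the saturated system, and $Q_1(t)\to\infty$. Tightness thus fails from some initial state.

If $\lambda_n>\mu_{nb}$ for both $n$, saturate both sources. By renewal theory their completion rates are $\mu_{1b}$ and $\mu_{2b}$. The same argument applies with both initial queues large. ∎

### C. Proof of Theorem 2

Put $p_2=x$. The constraint $\lambda_2\le x(1-p_1)$ shows that the largest $\lambda_1$ in $\Lambda_T$ is the maximum over $x\in[5/31,1]$ of
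$$
h(x)=\Big(1-\frac5{31x}\Big)\Big(1-\frac{3x}4+\frac{x^2}8\Big).
$$
Differentiation gives
$$
248\,x^2h'(x)=(2x-1)(31x^2-80x-40).
$$
The last factor is negative on $[0,1]$, so the maximum is $h(1/2)=441/992$.

At $p=(21/31,1)$ we have $\mu_{2b}=10/31>\lambda_2$. Formula (4), with $x=1/2$, gives $\gamma_1=441/961$. Theorem 1(a) completes the proof. ∎

### D. Proof of Lemma 2

Start the saturated system with $r_1=\emptyset$. The time averages of the distributions of $(Q_2,r_2,r_1)$ are tight. Any limit point is stationary and is supported on reachable $r_1$. The number of completions by source 1 up to time $t$ differs from $N(0,t)$ by at most 1, so the stationary probability of a completion is $\gamma_1$.

Now balance the mean change of $\tau_y(r_1)$ in one slot. The pair $(Z,r_1)$ is independent of $\xi_1$ and of the current reception sets. Receptions therefore lower $\tau_y(r_1)$ by $p_1E[g_y^Z(r_1)]$ on average. Each reset raises it from $0$ to $1/f_1(y)$. Equating the two amounts gives (7). For i.i.d. $Z$ the argument is the same, and the completion rate is $p_1f_1(x)$ by renewal theory.

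Apply the same balance to source 2, with interference probability $p_1$. The expected remaining attempts are finite because $f_2(p_1)>0$. By the identity in (5), each attempt lowers them by 1 on average. Packets depart at rate $\lambda_2$ in stationarity, so $x=\lambda_2/f_2(p_1)<p_2$. This proves (6). ∎

### E. Proof of Theorem 3

*Inner bound.* Lemma 1 gives $\gamma_1\ge\mu_{1b}$. By Theorem 1(a), the system is stable whenever $\lambda_n<\mu_{nb}$ for both $n$. Such points are dense in $\Lambda_T$, since each $f_n$ is continuous and is positive on $[0,1)$.

*A reduction.* Let $\mathcal A_1$ be the set of $\lambda$ such that $\lambda_2<\mu_{2b}$ and $\lambda_1\le\gamma_1$ for some $p$. Define $\mathcal A_2$ symmetrically. We claim that
$$
\Lambda_S\subseteq\Lambda_T\cup\overline{\mathcal A_1\cup\mathcal A_2}. \tag{10}
$$
Let $\lambda$ be stable under $p$. If both rates are positive, take $\lambda'=(1-\epsilon)\lambda$, with $\epsilon>0$ arbitrarily small and $\lambda_n'\ne\mu_{nb}$ for both $n$. Then $\lambda'$ is stable by Lemma 1, and Theorem 1(b) places it in $\mathcal A_1\cup\mathcal A_2$.

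If $\lambda_2=0$, compare source 1 with a saturated source that is offered $R_1^0$ in every slot. Stability requires $\lambda_1\le f_1(0)$, so $\lambda\in\Lambda_T$. The case $\lambda_1=0$ is symmetric. This proves (10).

*Outer bound.* Let $\lambda\in\mathcal A_1$, and let $x$ be given by (6). From (5) we have $g_y^1\le1$ and $g_y^0\le1/(1-y)$. Thus (7) yields
$$
\gamma_1\le p_1f_1(y)\Big[x+\frac{1-x}{1-y}\Big].
$$
Choose $y=3x/4$. The bracket equals
$$
\frac43-\frac{(3x-2)^2}{3(4-3x)},
$$
which is at most $4/3$. Therefore
$$
\tfrac34\lambda_1\le p_1f_1(y),\qquad \tfrac34\lambda_2=\tfrac34x f_2(p_1)=y f_2(p_1).
$$
So $\frac34\lambda\in\Lambda_T$, with access probabilities $(p_1,y)$. Symmetry and (10) give the outer bound.

*Sharpness.* We first construct a source 2 whose interference varies slowly.

**Lemma 3.** *Fix the channel of source 1. Give source 2 independent receptions, also independent of those of source 1, with $q_{2|2}^{(m)}=q_{2|1,2}^{(m)}=\epsilon$ for all $m$. Then $f_2$ is a constant $\varphi\in(0,\epsilon]$, and*
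$$
\Lambda_T=\{\lambda\ge0:\lambda_2\le\varphi,\ \lambda_1\le f_1(\lambda_2/\varphi)\}. \tag{11}
$$
*If $0<x<1$ and $\lambda_1<(1-x)f_1(0)+xf_1(1)$, then $(\lambda_1,x\varphi)\in\Lambda_S$ for all sufficiently small $\epsilon$.*

*Proof.* Source 2 is unaffected by interference, so $p_1=1$ is optimal in $\Lambda_T$. This gives (11).

Take $p=(1,1)$ and $\lambda_2=x\varphi$. In the stationary saturated system, $Z$ indicates that $Q_2>0$, and it has mean $x$. It switches from 0 to 1 with probability at most $\lambda_2\le\epsilon$ per slot, and equally often from 1 to 0. It therefore equals $z$ throughout $t$ given consecutive slots with probability at least $\Pr\{Z=z\}-2t\epsilon$.

Let $N^z(t)$ count completions in $t$ attempts of type $z$, starting from $\emptyset$. Since $Z$ is independent of the reception sets of source 1, (9) gives
$$
\gamma_1\ge(1-x-2t\epsilon)\frac{E\,N^0(t)}t+(x-2t\epsilon)\frac{E\,N^1(t)}t .
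$$
By the elementary renewal theorem, $E\,N^z(t)/t\to f_1(z)$. Choose $t$ large and then $\epsilon$ small, and apply Theorem 1(a). ∎

We will use the following consequence. Suppose that $1/2<x<1$, that $1\le c<2x$, and that
$$
(1-x)f_1(0)+xf_1(1)>c\,f_1(1/2). \tag{12}
$$
Choose $\lambda_1$ strictly between the two sides. For small $\epsilon$, the point $(\lambda_1,x\varphi)$ lies in $\Lambda_S$. It does not lie in $c\Lambda_T$, because $\lambda_1/c>f_1(1/2)\ge f_1(x/c)$.

We also need a covering estimate. Suppose that each of $\ell$ objects is missed by attempt $j$ with probability $\ell^{-\alpha_j}$, independently over objects and attempts. After attempts whose exponents sum to $s$, all objects have been reached with probability
$$
(1-\ell^{-s})^\ell\ \xrightarrow[\ell\to\infty]{}\ \begin{cases}1,&s>1,\\0,&s<1.\end{cases} \tag{13}
$$
The complementary probability is at most $\ell^{1-s}$. When the exponents are bounded away from zero, this geometric tail bound lets us pass to the limit in expected covering times.

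Now arrange $M=\ell^2$ destinations in a square grid, and fix $k\ge1$. Every attempt of source 1 reaches each entire column with probability $1-\ell^{-1/(2k-1/2)}$. A clear attempt also reaches each entire row with probability $1-\ell^{-1/(k-1/2)}$. All these events are independent, and (1) holds.

A packet is complete exactly when all rows or all columns have been reached. By (13), as $\ell\to\infty$ it completes at the $k$th clear attempt or at the $2k$th attempt, whichever comes first. Hence
$$
f_1(0)\to\frac1k,\qquad f_1(1)\to\frac1{2k},\qquad \frac1{f_1(1/2)}\to E\min(2k,G_k),
$$
where $G_k$ is the time of the $k$th head in fair coin tossing. By the law of large numbers, $E\min(2k,G_k)\sim2k$ as $k\to\infty$.

For $x=2/3$, the left side of (12) tends to $2/(3k)$. Thus (12) holds for any $1\le c<4/3$ once $k$, and then $\ell$, is large enough. Smaller $c$ follow because $c\Lambda_T\subseteq\Lambda_T$.

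For the independent example, take $q_{1|1}^{(m)}=1$ and $q_{1|1,2}^{(m)}=1-M^{-2/5}$. As $M\to\infty$, a packet completes at the first clear attempt or at the third attempt, whichever comes first. So $f_1(0)=1$, $f_1(1)\to1/3$ and $f_1(1/2)\to4/7$. For $x=21/38$, the left side of (12) tends to $\frac{12}{19}=\frac{21}{19}\cdot\frac47$. Hence (12) holds for $1\le c<21/19$ and large $M$. ∎

### F. Proof of Theorem 4

(a) Suppose that $\gamma_1=p_1f_1(x)$ whenever $\lambda_2<\mu_{2b}$. Then (6) gives $\mathcal A_1\subseteq\Lambda_T$. We show that this identity holds if source 1 is affine or source 2 is perfect. Since perfect sources are affine, symmetry and (10) then prove (a).

If source 1 is affine, apply both forms of Lemma 2 with $y=0$. They show that $\gamma_1$ and $p_1f_1(x)$ both equal $p_1f_1(0)(1-x+xg)$.

If source 2 is perfect, then $Z$ is its departure process and is determined by $A_2$ and $\xi_2$. The stationary balance equation between queue lengths $j$ and $j+1$ is
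$$
(1-\lambda_2)\Pr\{Z=1,\,Q_2=j+1\}=\lambda_2\Pr\{Z=0,\,Q_2=j\}.
$$
So $Z$ has mean $\lambda_2$ and is independent of $Q_2-Z$. By induction over slots, the process $Z$ is i.i.d.; this is the discrete-time Burke theorem [14]. Hence $\gamma_1=p_1f_1(x)$.

(b) Any limit, as $x\to0$, of stationary distributions of $(1-x)P_0+xP_1$ is stationary for $P_0$, and so equals $\pi$. Lemma 2 with $y=0$ therefore gives
$$
f_1(x)=f_1(0)\,[1-x+x\,a_0+o(x)]. \tag{14}
$$
By (8), $a_0<a_1\le1$. Since $f_1$ is nonincreasing, it follows that $f_1(x)<f_1(0)$ for every $x>0$.

For small $\lambda_2>0$, let $(p_1,x)$ maximize $p_1f_1(x)$ subject to $xf_2(p_1)\ge\lambda_2$. Lowering $x$ if necessary, assume that $xf_2(p_1)=\lambda_2$. The maximum is the largest $\lambda_1$ with $\lambda\in\Lambda_T$. It tends to $f_1(0)$ as $\lambda_2\to0$, because any fixed $p_1<1$ is then feasible with $x\to0$. Hence the maximizers satisfy $p_1\to1$ and $x\to0$.

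Run the saturated system with access probabilities $(p_1,1)$. For small $\lambda_2$ we have $\lambda_2<\mu_{2b}$, and $\Pr\{Z=1\}=x$ by (6). By Theorem 1(a), it suffices to prove that $\gamma_1>p_1f_1(x)$.

Observe the stationary system at the attempts of source 1. Since $\xi_1$ is independent of the state, the embedded chain has the same stationary distribution. Let $Z_j$ be the type of attempt $j$. As $p_2=1$, the event $Z_j=0$ means that queue 2 is empty. Given this event, the later types are independent of the past and of the receiver state after attempt $j$. Put
$$
u=\Pr\{Z_{j+1}=1\mid Z_j=0\}.
$$
Then $u\le\lambda_2/p_1$, the expected number of arrivals to source 2 from one attempt to the next.

Let $\nu$ be the distribution of $r_1$ just after a clear attempt. With probability $1-u$, that attempt was preceded by another clear attempt. Hence
$$
\nu=(1-u)\,\nu P_0+u\,\nu'P_0
$$
for some distribution $\nu'$. Since $u\to0$ and $\pi$ is unique, $\nu\to\pi$.

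For $k\ge0$, let
$$
E_k=\{Z_{-k-1}=0,\ Z_{-k}=\dots=Z_0=1\}.
$$
These events partition $\{Z_0=1\}$ up to a null set. The reception sets of source 1 are independent of queue 2. Given $E_k$, the receiver state before attempt 0 therefore has distribution $\nu P_1^k$. Write $\eta=\inf_{k\ge1}a_k-a_0>0$. Since $0\le g\le1$, we have $|\nu P_1^kg-a_k|\le\|\nu-\pi\|_1$ for all $k$, and so
$$
E[Z\,g(r_1)]\ge x\,a_0+\eta\,(x-\Pr\{E_0\})-o(x). \tag{15}
$$

Let $\delta=\Pr\{R_2^1\ne D\}>0$. The event $E_1$ occurs if a packet arrives at source 2 during a clear attempt, source 1 attempts in each of the next two slots, and source 2 does not complete the packet in the first of them. Thus
$$
\Pr\{E_1\}\ge(1-x)\lambda_2\,p_1^2\,\delta\ge p_1^3\delta\,(1-x)u=p_1^3\delta\,\Pr\{E_0\}.
$$
Together with $x\ge\Pr\{E_0\}+\Pr\{E_1\}$, this gives
$$
x-\Pr\{E_0\}\ge\frac{p_1^3\delta}{1+p_1^3\delta}\,x .
$$
Combining (7) at $y=0$ with (14) and (15), we obtain
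$$
\gamma_1-p_1f_1(x)\ge p_1f_1(0)\,x\Big[\frac{\eta\delta}{1+\delta}-o(1)\Big].
$$
The right side is positive for all sufficiently small $\lambda_2>0$. ∎

### G. Proof of Theorem 5

We show that each source is affine in the listed cases and satisfies (8) in all others. A source satisfying (8) is not affine, so Theorem 4 then gives the classification.

*Type A.* Write $q=q_{n|n}$ and $q'=q_{n|1,2}$. Here
$$
\tau_0(\{m\})=\frac1q,\qquad \tau_0(\emptyset)=\frac2q-\frac1{q(2-q)},
$$
and hence
$$
g(\{m\})=\frac{q'}q,\qquad g(\{m\})-g(\emptyset)=\frac{q'(q-q')}{q(2-q)}.
$$
The source is therefore affine if $q'\in\{0,q\}$.

Now let $0<q'<q$, and let $w$ be the probability that the receiver state is a singleton. An attempt with reception probability $s$ maps $w$ to
$$
2s(1-s)+(1-s)(1-2s)\,w .
$$
The fixed point $w(s)=1-1/(3-2s)$ is strictly decreasing in $s$. With $\beta=(1-q')(1-2q')$, we get
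$$
a_k-a_0=\frac{q'(q-q')}{q(2-q)}\,\big(w(q')-w(q)\big)\,(1-\beta^k).
$$
Since $|\beta|<1$, condition (8) holds.

*Type B.* Write $q_m=q_{n|1,2}^{(m)}$ and $U=\{m:q_m<1\}$. A clear attempt always completes the packet. So $\pi$ is concentrated on $\emptyset$, and
$$
g(r)=\prod_{m\notin r}q_m\ \ge\ g(\emptyset)=a_0 .
$$
If some $q_m=0$, every reachable state omits $m$, and $g=0$ on those states. If $U=\{m\}$, every reachable state again omits $m$, and $g=q_m$. If $U$ is empty, then $g=1$. In these cases the source is affine.

In the remaining case, $a_0>0$ and $|U|\ge2$. Every reachable state omits some $i\in U$, because every nonempty reachable state contains $D\setminus U$. Choose $j\in U\setminus\{i\}$. With probability $(1-q_i)q_j$, an interfered attempt misses $i$ and reaches $j$, and the new state then has $g\ge a_0/q_j$. Hence, for all $k\ge1$,
$$
a_k-a_0\ge a_0\min_{i\ne j\in U}(1-q_i)(1-q_j)>0 .
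$$
This is (8). ∎

### H. Proof of Theorem 6

Choose an integer $k\ge\max(2,2K)$ and put $\theta=1/(k^2+k-1/2)$. Give source 1 independent receptions with
$$
q_{1|1}^{(m)}=1-M^{-(k+1)\theta},\qquad q_{1|1,2}^{(m)}=1-M^{-k\theta}.
$$
The exponents of fewer than $k$ attempts sum to less than 1. Those of $k$ attempts sum to more than 1 if all are clear, and to less than 1 otherwise. Those of $k+1$ attempts always sum to more than 1. By (13), as $M\to\infty$,
$$
f_1(y)\to\frac1{k+1-(1-y)^k}.
$$

Let $\lambda_1=1/(k+1/2)$. Since $(1-1/k)^k<1/2$ and $t\mapsto1/t$ is strictly convex, for large $M$ we have
$$
f_1(1/k)<\lambda_1<\tfrac12f_1(0)+\tfrac12f_1(1).
$$
Fix such an $M$, and choose source 2 as in Lemma 3 with $\epsilon$ small. Then $(\lambda_1,\varphi/2)\in\Lambda_S$. By (11), the largest $\lambda_2$ with $(\lambda_1,\lambda_2)\in\Lambda_T$ is less than $\varphi/k$. It is positive because $\lambda_1<f_1(0)$. The ratio of the two maxima therefore exceeds $k/2\ge K$. ∎
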